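\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mdframed,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
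\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\title{Test Loss of DP-SGD in Two-Layer Networks:\\ How One Tangent Line Replaces the Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private training costs accuracy, and some groups of data pay more than others. Xu and Chen (2026) quantify this for two-layer ReLU convolutional networks trained by DP-SGD, through a bound on each group's test loss in terms of its feature-to-noise ratio. We give a short proof of that bound. Instead of following the loss from step to step, we compare the final weights with a Gaussian random walk and apply the convexity of the logistic loss once. The argument 1) needs no recursion, no piecewise linear approximation and no concentration at a trained iterate; 2) removes the logarithmic factors and a dimension-dependent privacy term produced by the original proof; and 3) uses only a weak form of the non-perfect model assumption. The last point matters because the original form, read literally, holds with probability zero. We also make explicit the normalizations under which the bound takes its published form.
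\end{abstract}

\section{Introduction}
Differentially private stochastic gradient descent (DP-SGD) protects training data by clipping each gradient and adding Gaussian noise \citep{abadi}. The resulting loss of accuracy falls unevenly on classes and subpopulations \citep{bagdasaryan}.

\citet{xuchen} study this effect in a two-layer ReLU convolutional neural network (CNN). Their main result, Theorem~3.4 of their paper, bounds the test loss of each group by three terms:
\textit{1) a vanishing error}, which decays exponentially with the number of steps;
\textit{2) a generalization error} of order $1/\sqrt n$; and
\textit{3) a privacy protection error}, inversely proportional to the feature-to-noise ratio (FNR).
Their upper bounds on disparate impact, adversarial loss and private finetuning all rest on it.

The original proof works one iteration at a time. It splits the change in the network output into four parts and applies concentration to each. It then passes from the batch to the population, majorizes the change in loss by a piecewise linear function, compares the slope of the loss with its value, and solves a linear recursion. This suggests a question:

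\begin{center}
\emph{Can the test loss be bounded by comparing the last iterate directly with the first?}
\end{center}

We show that it can.

\textbf{A proof without a recursion.}
While the model is non-perfect, the gradient steps raise the margin on a group's feature linearly in the number of steps $T$. The privacy noise moves the margin by only a multiple of $\sqrt T$. A single tangent line to the loss turns these facts into a linear decrease, and the exponential in the bound is then just $1-x\le e^{-x}$. The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:main}.

\textbf{A hypothesis that can be met.}
The published theorem assumes that the loss is at least $s$ on almost every example. This event has probability zero (Proposition~\ref{prop:null}), so the literal statement is true for an empty reason. Our proof does not use this fact. Theorem~\ref{thm:main} holds under a weaker assumption that can be satisfied, and Corollary~\ref{cor:printed} recovers the published formula. These two results need some size conditions that the published statement does not list. Section~\ref{sec:norm} compares each of them with the original proof.

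\subsection{Related work}

\textbf{Feature learning under privacy.}
The model, the FNR and the form of the bound are due to \citet{xuchen}, whose proof is the only one we know. \citet{zhang} adopt the same non-perfect assumption in a multi-class model, and bound the training loss and the test error. \citet{ding} and \citet{shi} analyze noisy gradient descent without clipping, for polynomial and Huberized ReLU activations respectively.

\textbf{Techniques we borrow.}
The decomposition of the filters into initialization, a monotone signal part and a data noise part is due to \citet{cao}. \citet{kou} extend it to ReLU, using neurons that remain active from initialization. \citet{ding} add the accumulated privacy noise as a separate summand and observe that the signal coefficient stays monotone. We use their observation, together with a count of neurons on which the random walk is nonnegative at two times. Convexity of the loss in the margin is a standard tool for ReLU networks, usually applied at every step against a fixed comparator \citep{ji}. We apply it only between times $0$ and $T$.

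\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\mathrm{op}}$ for the Euclidean, Frobenius and operator norms. The symbols $\cO$ and $\Omega$ hide factors that depend only on the constants $c_1$ and $s$ below. The symbol $\tilde\cO$ also hides logarithms.

\section{Model}
The setting is that of \citet{xuchen}.

\textbf{Data distribution.}
There are four groups $(i,j)\in\{1,2\}\times\{\mathrm{maj},\mathrm{min}\}$, with nonzero orthogonal features $\bu_{i,j}\in\mathbb R^d$. Let $\bH$ be the orthogonal projection onto the complement of their span. An example $(\bx,y)\sim\cD$ is drawn as follows.

\begin{mdframed}
Take $y=1$ with probability $p_c\in(0,1)$, and $y=2$ otherwise. Independently, take $j=\mathrm{maj}$ with probability $p_f\in(1/2,1)$, and $j=\mathrm{min}$ otherwise.

The input $\bx=(\bx^{(1)},\bx^{(2)})$ consists, in random order, of the feature patch $\bu_{y,j}$ and an independent noise patch $\bxi\sim\mathcal N(0,\sigma_p^2\bH)$.
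\end{mdframed}

We write $\cD_{i,j}$ for $\cD$ conditioned on group $(i,j)$.

\textbf{Learner model.}
The weight matrix $\bW\in\mathbb R^{2m\times d}$ has rows $\bw_{k,r}$, for $k\in\{1,2\}$ and $r\in[m]$. With $\sigma(z)=\max\{z,0\}$ and the convention $\sigma'(0)=1$, the two outputs are
\[
F_k(\bW,\bx)=\frac1m\sum_{r=1}^m\Big[\sigma(\langle\bw_{k,r},\bx^{(1)}\rangle)+\sigma(\langle\bw_{k,r},\bx^{(2)}\rangle)\Big].
\]

\textbf{Training objective.}
The \emph{margin} of an example is $z=F_y-F_{3-y}$. Its cross-entropy loss is $\cL(\bW,\bx,y)=\ell(z)$, where $\ell(z)=\log(1+e^{-z})$. Its \emph{residual} is
\[
-\ell'(z)=1-e^{-\ell(z)}\in(0,1),
\]
the probability that the softmax assigns to the wrong label. The test loss of a group is $\cL_{\cD_{i,j}}(\bW)=\E_{\cD_{i,j}}\cL(\bW,\bx,y)$.

\textbf{Training algorithm.}
Given $n$ independent examples $(\bx_a,y_a)\sim\cD$, DP-SGD iterates
\[
\bW^{(t+1)}=\bW^{(t)}-\frac\eta B\sum_{a\in\cS^{(t)}}\mathrm{clip}_C\big(\nabla\cL(\bW^{(t)},\bx_a,y_a)\big)+\eta\,\mathbf n^{(t)},
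\qquad
\mathrm{clip}_C(\mathbf G)=\frac{\mathbf G}{\max\{1,\|\mathbf G\|_F/C\}}.
\]
Each batch $\cS^{(t)}\subseteq[n]$ is a random set of $B$ indices. The entries of $\bW^{(0)}$ are i.i.d.\ $\mathcal N(0,\sigma_0^2)$, and those of the matrices $\mathbf n^{(t)}$ are i.i.d.\ $\mathcal N(0,\sigma_n^2)$ with $\sigma_n>0$. The data, the batch indices, the initialization and the privacy noise are independent.

\section{Test loss analysis}

\subsection{Preliminary}
Fix a number of steps $T\ge1$ and a failure probability $\delta\in(0,1/2]$. We first restate the two hypotheses of \citet{xuchen}.

\begin{condition}\label{cond}
For a constant $c_1\in(0,1]$ and sufficiently large constants $c_2,c_3,c_4$:
\begin{enumerate}
\item $d\ge c_2\log(n/\delta)$;
\item $B\ge c_1n$;
\item $\|\bu_{i,j}\|_2\ge c_3\sigma_p\ge c_3\sigma_n$ for every group;
\item $\eta\le\big(c_4(C+\sqrt d\sigma_n)(\max_{i,j}\|\bu_{i,j}\|_2+\sqrt d\sigma_p)\big)^{-1}$.
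\end{enumerate}
\end{condition}

\begin{assumption}[$s$-non-perfect model]\label{ass:strong}
For a constant $s>0$, we have $\cL(\bW^{(t)},\bx,y)\ge s$ for all $t\le T$ and $\cD$-almost all $(\bx,y)$.
\end{assumption}

In our proof $c_2$ and $c_4$ are absolute, while $c_3$ is large in terms of $c_1$, $s$, $p_c$ and $p_f$. When $d\ge n$, the value $c_3=1$ suffices (Remark~\ref{rem:highdim}).

Assumption~\ref{ass:strong} concerns a random trajectory. A bound that holds under it with probability $1-\delta$ therefore means that, outside an event of probability $\delta$, the assumption implies the bound. Gaussian patches are unbounded, and this has the following consequence.

\begin{proposition}\label{prop:null}
If $d>4$, then Assumption~\ref{ass:strong} holds with probability zero.
\end{proposition}

The proof is in Appendix~\ref{app:null}. It establishes the literal statement of the published theorem, but says nothing about DP-SGD. We therefore keep only the following part of the assumption.

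\begin{assumption}[Weakly $s$-non-perfect on group $(i,j)$]\label{ass:weak}
With $q=1-e^{-s}$:
\begin{enumerate}
\item[(a)] for each $t<T$, the residuals of $\bW^{(t)}$ on the group's members in $\cS^{(t)}$, if there are any, average at least $q$;
\item[(b)] the residual of $\bW^{(T)}$ is at least $q$ in expectation over $\cD_{i,j}$, and also at the noiseless example $((\bu_{i,j},\mathbf 0),i)$.
\end{enumerate}
\end{assumption}

By continuity, Assumption~\ref{ass:strong} makes the residual at least $q$ on the whole support of $\cD$. It thus implies Assumption~\ref{ass:weak} for every group. Section~\ref{sec:sat} shows that the weak form can hold with high probability.

\begin{definition}
The proportion of group $(i,j)$ under $\cD$ is $\gamma_{i,j}$. Its input scale, FNR and clipping factor are
\[
R_{i,j}=\|\bu_{i,j}\|_2+\sigma_p\sqrt d,\qquad
\cF_{i,j}=\frac{\|\bu_{i,j}\|_2}{\sigma_n},\qquad
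\Lambda_{i,j}=\frac C{R_{i,j}}.
\]
Its effective clipping factor and initial loss level are
\[
\lambda_{i,j}=\min\{1,\sqrt m\,\Lambda_{i,j}\},\qquad
M_{i,j}=\max\big\{\cL_{\cD_{i,j}}(\bW^{(0)}),\ \cL(\bW^{(0)},(\bu_{i,j},\mathbf 0),i)\big\}.
\]
\end{definition}

\subsection{Standard test loss analysis}

\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{cond} holds, and that $m$ and all the $\gamma_{i,j}B$ are at least $c_2\log(1/\delta)$. With probability at least $1-\delta$, every group on which Assumption~\ref{ass:weak} holds satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\cL_{\cD_{i,j}}(\bW^{(T)})\le{}&
\underbrace{\exp\left(-\Omega\left(\frac{\eta\lambda_{i,j}\gamma_{i,j}\|\bu_{i,j}\|_2^2}{mM_{i,j}}\,T\right)\right)\cL_{\cD_{i,j}}(\bW^{(0)})}_{\textnormal{Vanishing error}}\\
&+\underbrace{\cO\left(\frac{M_{i,j}\,\sigma_pR_{i,j}}{\sqrt n\,\gamma_{i,j}\|\bu_{i,j}\|_2^2}\right)}_{\textnormal{Generalization error}}
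+\underbrace{\cO\left(\frac m{\lambda_{i,j}\gamma_{i,j}\cF_{i,j}}\right)}_{\textnormal{Privacy protection error}}.
\end{aligned}
\end{equation}
\end{theorem}

Appendix~\ref{app:sketch} outlines the proof and Appendix~\ref{app:proof} gives it in full. The published formula does not display the learning rate or the size of the initial loss. Treating them as constants recovers it.

\begin{corollary}[The bound of \citealp{xuchen}, Theorem 3.4]\label{cor:printed}
If $\eta=\Omega(1)$, $M_{i,j}=\cO(1)$ and $C=\cO(\|\bu_{i,j}\|_2)$, then \eqref{eq:main} implies
\begin{equation}\label{eq:printed}
\begin{aligned}
\cL_{\cD_{i,j}}(\bW^{(T)})\le{}&
\exp\left(-\Omega\left(\frac{\Lambda_{i,j}\gamma_{i,j}\|\bu_{i,j}\|_2^2}{m}\,T\right)\right)\cL_{\cD_{i,j}}(\bW^{(0)})\\
&+\cO\left(\frac1{\sqrt n\,\gamma_{i,j}\Lambda_{i,j}}\right)
+\cO\left(\frac m{\Lambda_{i,j}\gamma_{i,j}\cF_{i,j}}\right).
\end{aligned}
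\end{equation}
The hypothesis on $C$ follows from the others when $\|\bu_{i,j}\|_2=\Omega(1)$.
\end{corollary}

\begin{proof}
Drop the indices and put $U=\|\bu\|_2$. Since $\Lambda\le C/U=\cO(1)$, we have $\lambda=\Omega(\Lambda)$. Since $\sigma_p\le U$, we have $\sigma_pR/U^2\le R/U=C/(U\Lambda)=\cO(1/\Lambda)$. For the last claim, item~4 of Condition~\ref{cond} gives $C/U\le1/(c_4\eta U^2)$.
\end{proof}

\section{Understanding the bound}
From here on we fix a group $(i,j)$, drop its indices, and write $U=\|\bu\|_2$ and $L_t=\cL_{\cD_{i,j}}(\bW^{(t)})$. The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{Interpretation of the normalizations}\label{sec:norm}
The last estimate that \citet{xuchen} derive, before stating \eqref{eq:printed}, is
\begin{equation}\label{eq:theirs}
L_T\le e^{-\Omega(\eta\Lambda\gamma U^2T/m)}L_0
+\tilde\cO\left(\frac1{\sqrt n\gamma}\Big(1+\frac{\sqrt d\sigma_p^2}{\Lambda U^2}\Big)\right)
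+\tilde\cO\left(\frac m{\Lambda\gamma\cF}\Big(1+\frac{\sqrt d\sigma_p}U\Big)\right).
\end{equation}
As explained below, their derivation needs $\Lambda=\cO(1)$ and $M=\cO(1)$. In that range \eqref{eq:main} is at least as strong as \eqref{eq:theirs} term by term, because $\sigma_pR/U^2\le1+\sqrt d\sigma_p^2/U^2$. It has no logarithms, and its privacy term has no factor $\sqrt d\sigma_p/U$. We now go through everything we require beyond the published hypotheses. Under Assumption~\ref{ass:weak}, we do not claim \eqref{eq:printed} without these requirements.

\textbf{Learning rate.}
The exponent in \eqref{eq:theirs} contains $\eta$, and \eqref{eq:printed} absorbs it into $\Omega$. Some dependence on $\eta$ is unavoidable, since the weights stop moving as $\eta\to0$.

\textbf{Gradient clipping.}
The original proof bounds a clipping multiplier, which is at most $1$, from below by $\Omega(\Lambda)$. This needs $\Lambda=\cO(1)$. Passing from \eqref{eq:theirs} to \eqref{eq:printed} also needs $\sqrt d\sigma_p=\cO(U)$. Together these imply our hypothesis $C=\Lambda R=\cO(U)$. The extra $\sqrt m$ in $\lambda$ is not needed for \eqref{eq:printed}. The corresponding rate also appears in the proof sketch of \citet{xuchen} and in \citet{zhang}.

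\textbf{Initial loss.}
The original proof takes the residual to be a constant fraction of the loss. This needs a bounded loss at every iteration, whereas we need it only at initialization. Applying \eqref{eq:lip} and the norm bounds in (E2) below to $\bW^{(0)}$ gives $M\le\log2+4\sigma_0R$ with probability $1-e^{-\Omega(m)}$. So $\sigma_0R=\cO(1)$ suffices.

\textbf{Width and group size.}
The original proof counts active neurons on an event whose failure probability is exponential in $m$, so it too needs $m=\Omega(\log(1/\delta))$. Our condition on $\gamma B$ ensures that the group appears in the batches. When it fails, the Hoeffding term $\sqrt{\log(1/\delta)/n}/\gamma$ behind \eqref{eq:theirs} is already of constant order, like the loss itself in that proof.

\textbf{Data imbalance.}
We let $c_3$ depend on the group proportions because noise patches act as a bias towards the larger class. Indeed, $\E[\sigma'(\langle\bw,\bxi\rangle)\bxi]$ has norm $\sigma_p/\sqrt{2\pi}$ whenever $\bH\bw\ne\mathbf 0$. As $\sigma_0\to0$ all residuals tend to $1/2$, so for a group in class $2$,
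\[
\big\langle\nabla\cL_{\cD_{2,j}}(\bW^{(0)}),\nabla\cL_{\cD}(\bW^{(0)})\big\rangle
\le\frac1{2m}\Big(\gamma U^2-\frac{(2p_c-1)\sigma_p^2}{2\pi}\Big)+o(1).
\]
If $p_c>1/2$ and $\gamma U^2/\sigma_p^2$ is small, a short gradient step on the population loss therefore raises this group's loss, even with no sampling error and no privacy noise.

\subsection{Interpretation of non-perfectness}\label{sec:sat}
Assumption~\ref{ass:weak} can hold for arbitrarily many steps. Let $\eta,\sigma_0\to0$ with $T=\lfloor\sqrt m/(\eta CR)\rfloor$ and the other parameters fixed. The exponent in \eqref{eq:main} then stays bounded away from zero. The clipped steps have total length at most $\sqrt m/R$, and the accumulated privacy noise tends to zero in probability, uniformly in $t\le T$.

By \eqref{eq:lip}, every example of the group with $\|\bxi\|_2\le2\sigma_p\sqrt d$ therefore has margin at most $2\sqrt2+o(1)<3$ throughout. This covers the noiseless example, the group's training examples on the event (E1) below, and, by Markov's inequality, three quarters of $\cD_{i,j}$. Since $\frac34(1+e^3)^{-1}>\frac1{30}$, the assumption holds with $q=1/30$ with probability at least $1-\delta-o(1)$.

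\section{Conclusions and future works}
The FNR bound follows from linear growth of the feature margin, square-root growth of the privacy noise, and one tangent line. The proof also shows the reach of the statement: by \eqref{eq:horizon}, a model can remain non-perfect only for a limited number of steps. Bounding the test loss after that time, when the residuals are small and the privacy noise keeps accumulating, needs a different argument. We have not revisited the lower bound of \citet{xuchen}.

\begin{thebibliography}{99}
\bibitem[Abadi et~al.(2016)]{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar and L.~Zhang. Deep learning with differential privacy. \emph{ACM CCS}, 2016.

\bibitem[Bagdasaryan et~al.(2019)]{bagdasaryan}
E.~Bagdasaryan, O.~Poursaeed and V.~Shmatikov. Differential privacy has disparate impact on model accuracy. \emph{NeurIPS}, 2019.

\bibitem[Cao et~al.(2022)]{cao}
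Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. \emph{NeurIPS}, 2022. arXiv:2202.06526.

\bibitem[Ding et~al.(2025)]{ding}
M.~Ding, M.~Lei, S.~Fu, S.~Wang, D.~Wang and J.~Xu. Understanding private learning from feature perspective. arXiv:2511.18006, 2025.

\bibitem[Ji and Telgarsky(2020)]{ji}
Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020. arXiv:1909.12292.

\bibitem[Kou et~al.(2023)]{kou}
Y.~Kou, Z.~Chen, Y.~Chen and Q.~Gu. Benign overfitting for two-layer ReLU convolutional neural networks. \emph{ICML}, 2023. arXiv:2303.04145.

\bibitem[Shi et~al.(2025)]{shi}
Z.~Shi, P.~Wang, C.~Zhang and Y.~Cao. Towards understanding generalization in DP-GD: A case study in training two-layer CNNs. arXiv:2511.22270, 2025.

\bibitem[Vershynin(2012)]{vershynin}
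R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

\bibitem[Xu and Chen(2026)]{xuchen}
R.~Xu and K.~Chen. Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.

\bibitem[Zhang et~al.(2026)]{zhang}
J.~Zhang, H.~Xie, M.~Ding, S.~Fu, J.~Liu and D.~Wang. Understanding the impact of differentially private training on memorization of long-tailed data. arXiv:2602.03872, 2026.
\end{thebibliography}

\appendix

\section{Overview of Challenges and Proof Sketch}\label{app:sketch}
\citet{xuchen} name three obstacles. We meet them as follows.

\textbf{Challenge 1: ReLU neurons can switch off.}
Along a group's feature, the gradients push the filters of the correct class only upwards. Each such filter therefore lies above the random walk it would follow with no gradients. It is enough to count nonnegative positions of independent Gaussian walks.

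\textbf{Challenge 2: The updates are noisy.}
We add up the privacy noise before bounding it, so it costs $\sqrt T$ instead of $T$. One operator norm controls the training noise patches, whatever coefficients the algorithm gives them.

\textbf{Challenge 3: The loss is not linear.}
It is convex in the margin. We take the tangent at the \emph{final} margin, where non-perfectness bounds the slope.

\section{Proof}\label{app:proof}

\subsection{Preliminaries}\label{app:prelim}
Fix a group $(i,j)$ and drop its indices, so that $U=\|\bu\|_2$, $R=U+\sigma_p\sqrt d$ and $L_t=\cL_{\cD_{i,j}}(\bW^{(t)})$. For $c_3\ge1$ and $c_4\ge32$, Condition~\ref{cond} gives
\begin{equation}\label{eq:cond}
R\le2U\sqrt d,\qquad 32\,\eta\sigma_nR\sqrt d\le1.
\end{equation}
For a patch $\bv$, let
\[
f(\bW,\bv)=\frac1m\sum_{r=1}^m\big[\sigma(\langle\bw_{i,r},\bv\rangle)-\sigma(\langle\bw_{3-i,r},\bv\rangle)\big].
\]
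An example of the group with noise patch $\bxi$ has margin $f(\bW,\bu)+f(\bW,\bxi)$. Below, $\E$ averages only over a fresh $\bxi\sim\mathcal N(0,\sigma_p^2\bH)$. Since $\sigma$ is $1$-Lipschitz, Cauchy--Schwarz gives
\begin{equation}\label{eq:lip}
\begin{aligned}
|f(\bW,\bv)-f(\bW',\bv)|&\le\sqrt{2/m}\,\|(\bW-\bW')\bv\|_2,\\
\E|f(\bW,\bxi)-f(\bW',\bxi)|&\le\sqrt{2/m}\,\sigma_p\|(\bW-\bW')\bH\|_F.
\end{aligned}
\end{equation}

Split the weights into a random walk and the sum of the gradient steps:
\[
\bW^{(t)}=\bV^{(t)}+\bD^{(t)},\qquad \bV^{(t)}=\bW^{(0)}+\eta\sum_{\tau<t}\mathbf n^{(\tau)}.
\]
Let $\bN=\bV^{(T)}-\bW^{(0)}$, and let $\bXi$ be the matrix whose rows are the training noise patches $\bxi_1,\dots,\bxi_n$. Writing $\bv^{(t)}_{k,r}$ for the rows of $\bV^{(t)}$, put
\[
\mathcal A_t=\big\{r\in[m]:\ \langle\bv^{(t)}_{i,r},\bu\rangle\ge0\ \text{ and }\ \langle\bv^{(T)}_{i,r},\bu\rangle\ge0\big\}.
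\]
Call a step $t\in\{0,\dots,T-1\}$ \emph{good} if $|\mathcal A_t|\ge m/8$ and $\cS^{(t)}$ contains at least $\gamma B/2$ members of the group.

\begin{lemma}\label{lem:event}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta/4$:
\begin{enumerate}
\item[\textnormal{(E1)}] $\sigma_p\sqrt d/2\le\|\bxi_a\|_2\le2\sigma_p\sqrt d$ for all $a\in[n]$, and $\|\bXi\|_{\mathrm{op}}\le\sigma_p(\sqrt n+2\sqrt d)$;
\item[\textnormal{(E2)}] $\|\bN\bu\|_2\le2\eta\sigma_nU\sqrt{2mT}$ and $\|\bN\|_F\le2\eta\sigma_n\sqrt{2mdT}$;
\item[\textnormal{(E3)}] at least $T/2$ steps are good.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts. First, for $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+\tau$ of $\sqrt k$, except with probability $2e^{-\tau^2/2}$ \citep[Corollary~5.35]{vershynin}. Second, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff's bound).

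Up to scaling, $\bxi_a$, $\bN\bu$ and $\bN$ are standard Gaussian vectors of dimensions $d-4$, $2m$ and $2md$, and $\bXi$ is an $n\times(d-4)$ standard Gaussian matrix. Apply the first fact to the vectors with $l=1$ and $\tau=\sqrt k/4$, and to $\bXi$ or its transpose with $\tau=\sqrt d$. Then (E1) and (E2) fail with probability $\cO(ne^{-\Omega(d)}+e^{-\Omega(m)})$.

The variables $\langle\bv^{(t)}_{i,r},\bu\rangle$ and $\langle\bv^{(T)}_{i,r}-\bv^{(t)}_{i,r},\bu\rangle$ are independent and symmetric. Hence $r\in\mathcal A_t$ with probability at least $1/4$, independently over $r$. The number of group members in $\cS^{(t)}$ is binomial with mean $\gamma B$. So each step fails to be good with probability at most $e^{-m/32}+e^{-\gamma B/8}$. By Markov's inequality, (E3) fails with at most twice this probability. For large $c_2$, the failure probabilities sum to at most $\delta/4$.
\end{proof}

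\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By a union bound over the four groups, it suffices to deduce \eqref{eq:main} from (E1)--(E3) and Assumption~\ref{ass:weak}. The rest of the argument is deterministic. Set
\[
\rho=\frac{q^2\eta\lambda\gamma U^2}{96m},\qquad
\theta=\frac{288\,\sigma_pR}{c_1q^2\gamma U^2\sqrt d},\qquad
P=\frac{\eta\sigma_nU}\rho=\frac{96m}{q^2\lambda\gamma\cF}.
\]
These will give the three terms of \eqref{eq:main}. Take $c_3\ge2304/(c_1q^2\gamma)$, so that $\theta\le1/4$ by \eqref{eq:cond}.

\subsubsection{Clipped Gradient}
Consider step $t$. Let training example $a$ have feature patch $\bmu_a$ and residual $g_a$. The gradient $\bJ_a$ of its margin has $(k,r)$-th row
\[
\pm\frac1m\Big[\sigma'(\langle\bw^{(t)}_{k,r},\bmu_a\rangle)\,\bmu_a+\sigma'(\langle\bw^{(t)}_{k,r},\bxi_a\rangle)\,\bxi_a\Big],
\]
with the plus sign exactly when $k=y_a$. The gradient of its loss is $-g_a\bJ_a$. Therefore, with $C/0=\infty$,
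\begin{equation}\label{eq:step}
\bD^{(t+1)}-\bD^{(t)}=\frac\eta B\sum_{a\in\cS^{(t)}}\alpha_a\bJ_a,\qquad
\alpha_a=\min\Big\{g_a,\frac C{\|\bJ_a\|_F}\Big\}\in[0,1].
\end{equation}

\subsubsection{Margin Increment}

\begin{lemma}[Feature patch]\label{lem:feature}
$f(\bW^{(T)},\bu)-f(\bV^{(T)},\bu)\ge\rho T/q$.
\end{lemma}

\begin{proof}
By orthogonality, $\bJ_a\bu=\mathbf 0$ unless $a$ belongs to the group. By \eqref{eq:step}, the entries $(i,r)$ of $\bD^{(t)}\bu$ thus start at zero and never decrease, and the entries $(3-i,r)$ start at zero and never increase. In particular,
\[
\langle\bw^{(t)}_{i,r},\bu\rangle\ge\langle\bv^{(t)}_{i,r},\bu\rangle\ge0\qquad\text{for }r\in\mathcal A_t.
\]
For a member $a$ of the group, (E1) gives $\|\bJ_a\|_F\le\sqrt{2/m}\cdot2R\le3R/\sqrt m$, and so $\alpha_a\ge\lambda g_a/3$. If $t$ is good and $r\in\mathcal A_t$, Assumption~\ref{ass:weak}(a) now shows that step $t$ raises entry $(i,r)$ by at least
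\[
\frac\eta B\cdot\frac{\gamma B}2\cdot\frac{\lambda q}3\cdot\frac{U^2}m=\frac{16\rho}q.
\]
When $\bV^{(T)}$ is replaced by $\bW^{(T)}$, no neuron's contribution to $f(\cdot,\bu)$ decreases. If $\langle\bv^{(T)}_{i,r},\bu\rangle\ge0$, the contribution of neuron $(i,r)$ increases by exactly $(\bD^{(T)}\bu)_{i,r}/m$. Hence each pair $(t,r)$ with $t$ good and $r\in\mathcal A_t$ adds at least $16\rho/(qm)$. By (E3) there are at least $Tm/16$ such pairs.
\end{proof}

\begin{lemma}[Noise patch]\label{lem:noise}
$\E|f(\bW^{(T)},\bxi)-f(\bV^{(T)},\bxi)|\le\theta\big(1+2\sqrt{d/n}\big)\rho T$.
\end{lemma}

\begin{proof}
For every example $a$, in any group, we have $\alpha_a\bJ_a\bH=\bb_a\bxi_a^\top$ with $\bb_a\in[-1/m,1/m]^{2m}$. Clipping ensures $\|\bb_a\|_2\|\bxi_a\|_2\le C=\Lambda R$. By (E1) and $R\ge\sigma_p\sqrt d$,
\[
\|\bb_a\|_2\le\min\Big\{\sqrt{\frac2m},\ \frac{2\Lambda R}{\sigma_p\sqrt d}\Big\}\le\frac{2\lambda R}{\sigma_p\sqrt{md}}.
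\]
Using \eqref{eq:step}, $B\ge c_1n$ and the bound on $\bXi$ in (E1), we get
\[
\|(\bD^{(t+1)}-\bD^{(t)})\bH\|_F
\le\frac\eta B\,\|\bXi\|_{\mathrm{op}}\sqrt n\,\max_a\|\bb_a\|_2
\le\frac{2\eta\lambda R}{c_1\sqrt{md}}\big(1+2\sqrt{d/n}\big).
\]
Sum over $t$ and apply \eqref{eq:lip}. The claim follows because $\theta\rho=3\eta\lambda\sigma_pR/(c_1m\sqrt d)$ and $2\sqrt2\le3$.
\end{proof}

For the privacy noise, \eqref{eq:lip} and (E2) give directly
\begin{equation}\label{eq:walk}
\begin{aligned}
|f(\bV^{(T)},\bu)-f(\bW^{(0)},\bu)|&\le4\eta\sigma_nU\sqrt T,\\
\E|f(\bV^{(T)},\bxi)-f(\bW^{(0)},\bxi)|&\le4\eta\sigma_n\sigma_p\sqrt{dT}.
\end{aligned}
\end{equation}

\subsubsection{Test Loss Bound}
Let $z_t=f(\bW^{(t)},\bu)+f(\bW^{(t)},\bxi)$, and let $g=-\ell'(z_T)\in(0,1)$ be the final residual. Convexity of $\ell$ gives $\ell(z_T)\le\ell(z_0)-g\,(z_T-z_0)$. By Lemma~\ref{lem:feature} and \eqref{eq:walk}, for every $\bxi$,
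\[
\ell(z_T)\le\ell(z_0)-\frac gq\,\rho T+4\eta\sigma_nU\sqrt T+|f(\bW^{(T)},\bxi)-f(\bW^{(0)},\bxi)|.
\]
We average this inequality over $\bxi$, and we also evaluate it at $\bxi=\mathbf 0$. With Assumption~\ref{ass:weak}(b), Lemma~\ref{lem:noise} and \eqref{eq:walk}, this yields
\begin{align}
L_T&\le L_0-\rho T+4\eta\sigma_nR\sqrt T+\theta\big(1+2\sqrt{d/n}\big)\rho T,\label{eq:avg}\\
0&\le M-\rho T+4\eta\sigma_nU\sqrt T.\label{eq:zero}
\end{align}
The inequality $4x\sqrt T\le\rho T/4+16x^2/\rho$, together with \eqref{eq:cond}, gives
\[
4\eta\sigma_nR\sqrt T\le\frac{\rho T}4+P,\qquad
4\eta\sigma_nU\sqrt T\le\frac{\rho T}4+\frac{PU}{2R\sqrt d}.
\]
The second of these turns \eqref{eq:zero} into a bound on the number of steps:
\begin{equation}\label{eq:horizon}
\rho T\le2M+\frac{PU}{R\sqrt d}.
\end{equation}
Insert the first into \eqref{eq:avg}. Since $\theta\le1/4$ and $U\le R$, we have $\theta\rho T\le\rho T/4$ and, by \eqref{eq:horizon}, $2\theta\sqrt{d/n}\,\rho T\le4\theta M\sqrt{d/n}+P$. Thus
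\[
L_T\le L_0-\frac{\rho T}2+4\theta M\sqrt{d/n}+2P.
\]
Finally, $0<L_0\le M$ implies $L_0-x\le L_0(1-x/M)\le L_0e^{-x/M}$ for $x\ge0$. We conclude that
\[
L_T\le\exp\left(-\frac{q^2\eta\lambda\gamma U^2}{192\,mM}\,T\right)L_0
+\frac{1152\,M\sigma_pR}{c_1q^2\sqrt n\,\gamma U^2}
+\frac{192\,m}{q^2\lambda\gamma\cF},
\]
which is \eqref{eq:main}. \qed

\begin{remark}\label{rem:highdim}
If $d\ge n$, the bound $\theta\le1/4$ is not needed, so $c_3=1$ suffices. By \eqref{eq:horizon}, the last term of \eqref{eq:avg} is then at most $6\theta M\sqrt{d/n}+3\theta UP/(R\sqrt n)$. Moreover, $\theta U/(R\sqrt n)=\cO(1/(\gamma n))=\cO(1)$, because $\sigma_p\le U$ and $\gamma n\ge\gamma B\ge1$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:null}}\label{app:null}
Take $i=1$ in the definition of $f$, and suppose that $\bW=\bW^{(1)}$ has loss at least $s$ on $\cD$-almost every example. By continuity, for every $\bxi$ in the range of $\bH$,
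\[
\ell\big(f(\bW,\bu_{1,\mathrm{maj}})+f(\bW,\bxi)\big)\ge s,\qquad
\ell\big(-f(\bW,\bu_{2,\mathrm{maj}})-f(\bW,\bxi)\big)\ge s.
\]
Since $\ell(z)\to0$ as $z\to\infty$, the function $f(\bW,\cdot)$ is bounded on that range. It is positively homogeneous, so it vanishes there. Fix a nonzero $\bxi$ in the range, which exists because $d>4$. The identity $\sigma(z)-\sigma(-z)=z$ gives
\[
0=f(\bW,\bxi)-f(\bW,-\bxi)=\frac1m\sum_{r=1}^m\langle\bw_{1,r}-\bw_{2,r},\bxi\rangle.
\]
So $\bW^{(1)}$ lies in a fixed hyperplane. Since $\sigma_n>0$, it has a density, and this event has probability zero. \qed

\end{document}
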